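# Lower and Upper Bounds on the Over-parameterization of PINNs Trained by Projected Stochastic Gradient Descent from a Large Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiao, Li, Sun, Wu and Yang gave a complete error analysis of physics-informed neural networks (PINNs) trained by projected stochastic gradient descent (PSGD), for elliptic equations in dimension $d$ with a $C^m$ solution. Their network combines $q$ tanh sub-networks of depth $D=\lceil\log_2(d+m-1)\rceil+2$, initialized uniformly on a large interval $[-B,B]$, and $\log q/\log B$ is at least of order $(d+m)^2\log^2(d+m)$. We ask how far $q$ can be reduced when all their other parameters are kept. For $d=1$ the threshold is $q=B^{D-1+o(1)}$. In every dimension, $B^{D+3/2}$ sub-networks give the same residual bound. With fewer than $B^{(D+1)/3}$, up to logarithms, training on a nontrivial Poisson problem with zero boundary data stalls with high probability, and the error stays bounded away from zero. This determines the optimal exponent of $q$ exactly for $d=1$ and within a factor $3.3$ for all $d$. The lower bounds hold with all weights trained. They are specific to this initialization and to small step sizes that sum to one.

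**AMS subject classifications:** 65N15, 65Y20, 68T07

**Key words:** Physics-informed neural networks, projected stochastic gradient descent, over-parameterization, lower bounds, o-minimality.

## 1 Introduction

PINNs [13] solve a partial differential equation by training a network on its residual at sampled points. A complete error analysis must cover the network that the optimizer actually returns. Kohler and Krzyżak [10] obtained such an analysis for regression by training a linear combination of many small sub-networks, starting from zero outer coefficients. The approach was carried over to the deep Ritz method in [8] and to PINNs in [7]. The proofs require so many sub-networks that some of them start close to those of a constructed approximant. To reach squared error $\widetilde{\mathcal O}(\epsilon)$, Theorem 3.5 of [7] uses $q\asymp\epsilon^{-\tilde C_1}$ sub-networks, where $\tilde C_1$ is at least of order $(d+m)^3\log^2(d+m)/(m-2)$.

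Remark 3.4 of [7] notes that this requirement may be loose, and the survey [9] lists the resource requirements of complete analyses among its open directions. Existing results do not show what is needed. The sufficient widths in [20] concern two-layer $\mathrm{ReLU}^3$ networks. The overfitting examples in [4] concern minimizing sequences of the empirical loss, rather than an algorithm. The closest negative results are those for deep narrow ReLU networks [2, 11], which fail because an entire layer is dead at initialization. That argument does not apply here. A tanh sub-network with large weights can have very large gradients, and small changes of its weights can alter it substantially. We know of no earlier lower bound on $q$ for the algorithm of [7] beyond those forced by approximation.

In this work, we keep every parameter of [7, Theorem 3.5] except $q$. In particular, the depth is $D=\lceil\log_2(d+m-1)\rceil+2$ and the initialization scale is $B\asymp\epsilon^{-\sigma}$, where $\sigma=(2d+2m)/(m-2-2\iota)$ and $\iota>0$ is small. Let $c_*$ be the infimum of the exponents that can replace $\tilde C_1$ for Poisson problems on the unit cube. We prove

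$$c_*=(D-1)\sigma\quad(d=1),\qquad \frac{D+1}{3}\,\sigma\le c_*\le\Big(D+\frac32\Big)\sigma\quad(d\ge2).$$

Thus $\tilde C_1$ can be lowered by a factor at least of order $(d+m)^2\log(d+m)$, but the factor $D$ cannot be removed.

The lower bound comes from the derivatives in the loss. A random sub-network is almost flat outside a set of measure about $B^{-(D-1)}$. A combination of too few sub-networks can therefore lower the loss only slightly. A small decrease of the loss allows only a small movement of the weights, and we show that so small a movement cannot enlarge these sets much. The use of energy dissipation to limit movement in training lower bounds appears in [18]. For the upper bound, we find a fraction of order $B^{-(D-2)}$ of the sub-networks that behave like single neurons and are insensitive to their weights.

Section 2 fixes the setting. Section 3 proves the lower and upper bounds and combines them in Theorem 3.3. The supporting estimates are proved in the appendices.

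### 1.1 Notation

We write $|\cdot|$ for the Euclidean norm of a vector and for the measure of a set. Positive constants $c,C$ may change from line to line. They may depend on the equation, its solution, $d,m,H,D$ and any fixed exponents, but not on $\epsilon$. We write $a\asymp b$ if $cb\le a\le Cb$. All statements are for sufficiently small $\epsilon$.

## 2 Preliminaries

We recall the equation, the networks and the algorithm of [7], and isolate the properties of its parameters that we use.

### 2.1 Problem set-up

Let $\mathcal D\subset[0,1]^d$ be a convex domain. Consider

$$\mathcal Pv:=-\sum_{i,j}\kappa_{ij}\partial_i\partial_jv+\sum_i\nu_i\partial_iv+\mu v=f\ \text{ in }\mathcal D,\qquad v=\psi\ \text{ on }\partial\mathcal D,\tag{2.1}$$

with bounded coefficients and a solution $v_*\in C^m(\bar{\mathcal D})$, $m\ge3$. The residual and its empirical version are

$$\mathcal J(v)=\int_{\mathcal D}(\mathcal Pv-f)^2+\int_{\partial\mathcal D}(v-\psi)^2,$$

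$$\widehat{\mathcal J}(v)=\frac1N\sum_{i=1}^N\Big\{|\mathcal D|\,(\mathcal Pv-f)^2(S_i)+|\partial\mathcal D|\,(v-\psi)^2(S_i')\Big\},$$

where the $S_i$ and $S_i'$ are independent and uniform on $\mathcal D$ and $\partial\mathcal D$.

Our upper bound concerns $\mathcal J$. It becomes an error bound through the stability inequality

$$\|v-v_*\|_{H^{1/2}(\mathcal D)}^2\le C\mathcal J(v),\qquad v\in C^2(\bar{\mathcal D}),\tag{2.2}$$

which is the starting point of [7, Theorem 3.1]. For $\mathcal P=-\Delta$, (2.2) follows by splitting $v-v_*$ into an $H_0^1$ function and a harmonic function, and applying the $H^{1/2}$ bound for harmonic functions with $L^2$ boundary values [6].

### 2.2 Neural network class

A sub-network has $D-1$ hidden layers of width $H$ and a parameter vector $\omega\in\mathbb R^P$. Its pre-activations and scalar output are

$$z^{[1]}=W_0x+c_0,\qquad z^{[\ell+1]}=W_\ell\tanh z^{[\ell]}+c_\ell,\qquad\Phi_\omega=z^{[D]}.$$

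The full network is $v_\theta=\sum_{k=1}^q\delta_k\Phi_{\omega_k}$, where $\theta=(\Omega,\delta)$ and $\Omega=(\omega_1,\dots,\omega_q)$. The next lemma is proved in Appendix A.

**Lemma 2.1.** *Let $x\in[0,1]^d$ and $\|\omega\|_\infty\le M$, with $M\ge1$. Each partial derivative of $z^{[\ell]}$ in $(x,\omega)$ of total order $j\ge0$ is bounded by $C_jM^{1+j(\ell-1)}$. If some hidden layer satisfies $|z_i^{[\ell]}(x)|>\Lambda$ for all $i$, then the first and second $x$-derivatives of $\Phi_\omega$ at $x$ are bounded by $CM^{2D-1}e^{-2\Lambda}$.*

### 2.3 Projected stochastic gradient descent

Write $\mathcal L(\theta)=\widehat{\mathcal J}(v_\theta)=N^{-1}\sum_i\mathcal L_i(\theta)$. The entries of $\Omega^0$ are independent and uniform on $[-B,B]$, and $\delta^0=0$. With independent uniform indices $i_t\in\{1,\dots,N\}$, PSGD is

$$\theta^{t+1}=\operatorname{Proj}_{\mathcal K}\big(\theta^t-\gamma\nabla\mathcal L_{i_t}(\theta^t)\big),\qquad\mathcal K=\{|\Omega-\Omega^0|\le\xi\}\times\{\|\delta\|_1\le\rho\},$$

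for $0\le t<T$, with $\gamma=1/T$. Put $v^t=v_{\theta^t}$. The output $v_{\mathcal A}$ is the iterate whose index minimizes $\mathbb E_{\rm SGD}\mathcal L(\theta^t)$, where $\mathbb E_{\rm SGD}$ averages over the indices only.

Theorem 3.5 of [7] takes

$$\begin{gathered}D=\lceil\log_2(d+m-1)\rceil+2,\quad H=2^{D-1},\quad B\asymp\epsilon^{-\sigma},\quad\sigma=\frac{2d+2m}{m-2-2\iota},\\ \xi=\epsilon^{-\varsigma},\quad\rho\asymp\epsilon^{-d/(m-2-2\iota)},\quad T\asymp\epsilon^{-\tilde C_2},\quad N\asymp\epsilon^{-\tilde C_3},\end{gathered}\tag{2.3}$$

where $\varsigma>0$ and $0<\iota<\min\{1,(m-2)/2\}$. Put $\varsigma_0=\max\{\varsigma,\sigma\}$. Since $D<\log_2(d+m-1)+3$, the exponents given there satisfy

$$\tilde C_2>27D\varsigma_0,\qquad\tilde C_3>8D\varsigma_0+\frac{4d}{m-2-2\iota}+2.$$

Hence (2.3) is a special case of the following assumption.

**Assumption 2.1.** The integers $H\ge1$ and $D\ge4$ are fixed, and $B\asymp\epsilon^{-\sigma}$ for a fixed $\sigma>2(d+m)/(m-2)$. Either $\xi\ge1$ or $\xi=0$. With $R=2B+\xi$,

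$$R\le\epsilon^{-C},\qquad1\le\rho\le B,\qquad N\ge\rho^4R^{8D}\epsilon^{-2},\qquad T=1/\gamma\ge R^{25D}.$$

The case $\xi=0$ freezes the sub-networks. Throughout Sections 3.1–3.4 and the appendices, Assumption 2.1 holds and $q\le B^{2D}$.

We use one estimate from [7]. By its Theorem 3.4, with probability at least $1-\zeta$,

$$\sup_{\theta\in\mathcal K}|\mathcal J(v_\theta)-\mathcal L(\theta)|\le C\rho^2R^{4D}N^{-1/2}\Big(\sqrt{\log(RHDN)}+\sqrt{\log(1/\zeta)}\Big).$$

Therefore, for each fixed $a>0$, with probability at least $1-\epsilon^a$,

$$\sup_{\theta\in\mathcal K}|\mathcal J(v_\theta)-\mathcal L(\theta)|\le C\epsilon\log^{1/2}(1/\epsilon).\tag{2.4}$$

## 3 Analysis of the number of sub-networks

Section 3.1 reduces the stochastic iteration to three inequalities. Section 3.2 studies the set where a sub-network is not flat. Sections 3.3 and 3.4 prove the two bounds, and Section 3.5 states the main result.

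### 3.1 Energy estimates

The next lemma says that PSGD obeys the basic inequalities of a gradient flow, even when the $\ell_1$ projection is active. Its proof is in Appendix B.

**Lemma 3.1.** *We have $\mathcal L\le CR^{4D}$ on $\mathcal K$, and $|\theta^{t+1}-\theta^t|\le R^{-20D}$. Fix the sample, the initialization and a vector $\bar\delta$ with $\|\bar\delta\|_1\le\rho$, and put $\eta=R^{-2D}$. With probability at least $1-R^{-12D}$ over the indices, the following hold for all $0\le s\le t\le T$.*

*(a) $\mathcal L(\theta^t)\le\mathcal L(\theta^s)+4\eta$.*

*(b) If $|\Omega^i-\Omega^0|\le1/2$ for all $i<t$, then*
$$|\Omega^t-\Omega^0|^2\le16\gamma t\,[\mathcal L(\theta^0)-\mathcal L(\theta^t)]+66\eta.$$

*(c) $\gamma\sum_{i<t}[\mathcal L(\theta^i)-\mathcal L(\Omega^i,\bar\delta)]\le\frac12|\bar\delta|^2+2\eta$.*

### 3.2 Active sets

Let $\Lambda=4D\log B$. The *active set* of a sub-network is

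$$A(\omega)=\big\{x\in[0,1]^d:\ \min_i|z_i^{[\ell]}(x)|\le\Lambda\ \text{ for }\ell=1,\dots,D-1\big\}.$$

Define $A^+(\omega)$ in the same way with $\Lambda+1$ in place of $\Lambda$, and put $U(\Omega)=\bigcup_kA(\omega_k)$. If $\|\Omega\|_\infty\le2B$ and $\|\delta\|_1\le\rho$, Lemma 2.1 gives

$$|\nabla v_\theta(x)|+|\nabla^2v_\theta(x)|\le CB^{-6D}\qquad\text{for }x\in[0,1]^d\setminus U(\Omega).\tag{3.1}$$

The natural size of an active set is

$$h:=\big(H(\Lambda+1)/B\big)^{D-1}\asymp(\log B/B)^{D-1}.$$

**Lemma 3.2.** *If $\omega$ is uniform on $[-B',B']^P$ with $B'\ge B$, then $\mathbb P(x\in A^+(\omega))\le h$ for every $x$. In particular, $\mathbb E|A^+(\omega)|\le h$.*

*Proof.* Condition on all weight matrices and on the biases of the layers before layer $\ell$. Each $z_i^{[\ell]}(x)$ is then uniform on an interval of length $2B'$. The condition on layer $\ell$ thus has conditional probability at most $H(\Lambda+1)/B$. Multiply over the hidden layers. □

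Training chooses its perturbation of the weights after seeing the initialization. We therefore need a bound that is uniform over perturbations.

**Lemma 3.3.** *Let $0<r\le1$. With probability at least $1-C(1/\log B+qr/B)$,*

$$\sum_{k=1}^q\ \sup_{\|\omega-\omega_k^0\|_\infty\le r}|A(\omega)|\le Cqh\log^{d+1}B.$$

We will apply this at radii for which the pre-activations can change by a power of $B$, so continuity alone is not enough. The proof, in Appendix C, uses the o-minimality of the real exponential field [17]. Call a family of sets or functions *definable* if it is given by one first-order formula in $+,\times,<,\exp$, with the index of the family as a tuple of free variables. We need two standard consequences.

**(F1)** The members of a definable family of subsets of $\mathbb R$ have a uniformly bounded number of connected components [5, Chapter 3].

**(F2)** The subgraphs of a definable family of functions have finite VC dimension [5, Chapter 5]. Hence, by [15, Theorems 2.6.7 and 2.14.1], each subfamily $\mathcal G$ bounded by $M$ satisfies

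$$\mathbb E\sup_{g\in\mathcal G}\Big|\frac1N\sum_ig(S_i)-\mathbb Eg(S_1)\Big|\le CMN^{-1/2}.$$

We treat $B$, $\Lambda$ and $r$ as part of the index. The resulting constants then depend only on $d,H,D$.

### 3.3 Lower bound

**Theorem 3.1.** *Let Assumption 2.1 hold, and let $\mu=0$ and $\psi=0$ in (2.1). Suppose that one of the following holds:*

*(i) $q\le B^{(D+1)/3}(\log B)^{-(D+d+1)}$;*

*(ii) the equation is $-v''=1$ on $(0,1)$, and $q\le B^{D-1}(\log B)^{-(D+1)}$;*

*(iii) $\xi=0$ and $q\le B^{D-1}(\log B)^{-(D+1)}$.*

*Then, outside a set of initializations and samples of probability at most $C/\log B$, the following holds with probability at least $1-R^{-12D}$ over the indices. For all $0\le t\le T$,*

$$\min\{\mathcal J(v^t),\widehat{\mathcal J}(v^t)\}\ge\mathcal J(0)-\frac C{\log B}.\tag{3.2}$$

*If moreover $\mathcal P=-\Delta$ and $f\not\equiv0$, then $\|v^t-v_*\|_{L^2(\mathcal D)}\ge c$ for all $0\le t\le T$.*

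*Proof.* We work on the events of (2.4) and Lemma 3.1. The main task is to show that

$$\|\Omega^t\|_\infty\le2B\quad\text{and}\quad|U(\Omega^t)|\le C/\log B\qquad\text{for all }t\le T.\tag{3.3}$$

Let $U^+=\bigcup_kA^+(\omega_k^0)$. In cases (ii) and (iii) we have $qh\le C/\log^2B$. By Lemma 3.2 and Markov's inequality, $|U^+|\le1/\log B$ with probability at least $1-C/\log B$. This proves (3.3) in case (iii).

In the other two cases we find a radius $r\in[B^{1/2-D},1/2]$ such that every $\theta\in\mathcal K$ with $|\Omega-\Omega^0|\le r$ satisfies

$$|U(\Omega)|\le\frac C{\log B},\qquad\mathcal L(\theta)\ge\mathcal L(\theta^0)-\frac{Cr^2}{\log B}.\tag{3.4}$$

**Step 1: Proof of (3.4) in case (i).** Take $r=B^{-(D-2)/3}$. Then

$$qr/B\le1/\log B,\qquad qh\log^{d+1}B\le Cr^2/\log B.$$

Apply (F2) to the indicators of the sets $A(\omega)$. Outside an event of probability $CN^{-1/2}/h\le C/B$, each $A(\omega)$ contains at most a fraction $|A(\omega)|/|\mathcal D|+h$ of the points $S_i$.

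Now use Lemma 3.3. Whenever $|\Omega-\Omega^0|\le r$, both the measure of $U(\Omega)$ and the fraction of the $S_i$ in it are at most $Cr^2/\log B$. Since $\mu=0$, (3.1) gives $|\mathcal Pv_\theta|\le CB^{-6D}$ at the other sample points. As $f$ is bounded and $\psi=0$,

$$\mathcal L(\theta)\ge\frac{|\mathcal D|}N\sum_{S_i\notin U(\Omega)}f(S_i)^2-CB^{-6D}\ge\mathcal L(\theta^0)-\frac{Cr^2}{\log B}.$$

**Step 2: Proof of (3.4) in case (ii).** Take $r=B^{1/2-D}$. By Lemma 2.1, moving the weights by $r$ changes each hidden pre-activation by at most $CB^{D-1}r\le1$. Hence $U(\Omega)\subset U^+$, which gives the first part of (3.4). By Lemma 3.2, neither endpoint of $[0,1]$ lies in $U^+$, except with probability $2qh$.

The functions $\Phi_\omega''$ with $\|\omega\|_\infty\le2B$ are bounded by $CB^{2D-1}$, and $N^{1/2}\ge\rho B^{4D}$. By (F2), with probability at least $1-C/B$, all their sample means are within $B^{-2D}/\rho$ of their integrals. Therefore

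$$\mathcal L(\theta)\ge\frac1N\sum_i\big(1+v_\theta''(S_i)\big)^2\ge1+2\big(v_\theta'(1)-v_\theta'(0)\big)-2B^{-2D}\ge1-CB^{-2D},$$

where the last step uses (3.1) at the endpoints. Since $\mathcal L(\theta^0)=1$ and $B^{-2D}=r^2/B$, (3.4) follows.

**Step 3: The iterates stay in the ball.** Suppose that $t\le T$ is the first index with $|\Omega^t-\Omega^0|>r/2$. Each step has length at most $R^{-20D}$, so $|\Omega^t-\Omega^0|\le r$. Lemma 3.1(b) and (3.4) give

$$\frac{r^2}4\le\frac{Cr^2}{\log B}+66\eta.$$

This is impossible, because $\eta\le r^2/B$. Thus (3.3) holds in all three cases.

**Step 4: The residual and the error.** By (3.1) and (3.3),

$$\mathcal J(v^t)\ge\int_{\mathcal D\setminus U(\Omega^t)}f^2-CB^{-6D}\ge\mathcal J(0)-\frac C{\log B}.$$

Together with (2.4), this proves (3.2).

Let $\mathcal P=-\Delta$, and fix $\phi\in C_c^\infty(\mathcal D)$ with $\int f\phi\ne0$. Lemma 3.1(a) and (2.4) give $\mathcal J(v^t)\le C$, so $\|\Delta v^t\|_{L^2(\mathcal D)}\le C$. By (3.1) and the Cauchy–Schwarz inequality,

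$$\Big|\int\phi\,\Delta v^t\Big|\le C|U(\Omega^t)|^{1/2}+CB^{-6D}\le C(\log B)^{-1/2}.$$

Hence $\int(v^t-v_*)\Delta\phi=\int\phi\,\Delta v^t+\int f\phi$ is bounded away from zero, and so is $\|v^t-v_*\|_{L^2(\mathcal D)}$. □

### 3.4 Upper bound

The proof in [7] waits for all $P$ weights of a sub-network to fall near prescribed values. We impose only $D-2$ rare conditions, one on a bias in each hidden layer after the first. The resulting approximant is also stable under changes of the inner weights. The construction is in Appendix D.

**Proposition 3.1.** *Suppose that $q\ge B^{D+3/2}$, or that $d=1$ and $q\ge B^s$ for a fixed $s>D-1$. With probability at least $1-\exp(-B^c)$, there is $\bar\delta\in\mathbb R^q$, depending only on $\Omega^0$, such that $\|\bar\delta\|_1\le1$, $|\bar\delta|^2\le CB^{-3}$ and*

$$\|v_{(\Omega,\bar\delta)}-v_*\|_{C^2(\bar{\mathcal D})}\le C\sqrt\epsilon+CB|\Omega-\Omega^0|\tag{3.5}$$

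*whenever $|\Omega-\Omega^0|\le r_0:=1/(16(H+1))$.*

**Theorem 3.2.** *Let Assumption 2.1 hold and let $q\le B^{2D}$. Suppose that $q\ge B^{D+3/2}$, or that $d=1$ and $q\ge B^s$ for a fixed $s>D-1$. Then for each problem (2.1) and each fixed $a>0$, with probability at least $1-2\epsilon^a$,*

$$\mathbb E_{\rm SGD}\,\mathcal J(v_{\mathcal A})\le C\epsilon\log^{1/2}(1/\epsilon).$$

*If (2.2) holds, the same bound holds for $\mathbb E_{\rm SGD}\|v_{\mathcal A}-v_*\|^2_{H^{1/2}(\mathcal D)}$. Both statements also hold for the last iterate.*

*Proof.* Fix a sample and an initialization for which (2.4) and Proposition 3.1 hold. Apply Lemma 3.1 with the resulting $\bar\delta$, and work on its event.

We compare with $\bar\delta$ only during a short initial period. Let $t_1=\lceil B^{-5/2}/\gamma\rceil$, so that $\gamma t_1\asymp B^{-5/2}$. Since $\mathcal L\ge0$ and $\mathcal L(\theta^0)\le C$, part (b) and induction on $t$ give

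$$|\Omega^t-\Omega^0|^2\le CB^{-5/2},\qquad t\le t_1.$$

We have $B^{-1/2}\le\epsilon$ because $\sigma>2$. So (3.5) yields

$$\mathcal L(\Omega^t,\bar\delta)\le C(\epsilon+B^{-1/2})\le C\epsilon,\qquad t\le t_1.$$

Part (c) now gives

$$\min_{t<t_1}\mathcal L(\theta^t)\le C\epsilon+CB^{5/2}(B^{-3}+\eta)\le C\epsilon,$$

and part (a) gives $\mathcal L(\theta^T)\le C\epsilon$.

The exceptional sequences of indices contribute at most $CR^{4D}R^{-12D}$ to the expected loss. Hence $\mathbb E_{\rm SGD}\mathcal L(\theta^T)\le C\epsilon$. By definition, $v_{\mathcal A}$ satisfies the same bound. It remains to apply (2.4) and, where it holds, (2.2). □

### 3.5 Main result

Fix $d,m,\iota,\varsigma$ and the parameters (2.3). Call an exponent $e>0$ *sufficient* if, for $q=\lceil\epsilon^{-e}\rceil$ and every Poisson problem on $(0,1)^d$ with solution in $C^m([0,1]^d)$, the bound

$$\mathbb E_{\rm SGD}\|v_{\mathcal A}-v_*\|^2_{H^{1/2}}\le C\epsilon\log^{1/2}(1/\epsilon)$$

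holds with probability tending to one as $\epsilon\to0$. Let $c_*$ be the infimum of the sufficient exponents. Theorem 3.5 of [7] gives $c_*\le\tilde C_1$.

**Theorem 3.3.** *Let $m\ge3$, and let all parameters other than $q$ be given by (2.3). If $d=1$, then*

$$c_*=(D-1)\sigma=\big(\lceil\log_2m\rceil+1\big)\frac{2m+2}{m-2-2\iota}.$$

*If $d\ge2$, then*

$$\frac{D+1}3\,\sigma\le c_*\le\Big(D+\frac32\Big)\sigma.$$

*For exponents below the stated lower bounds, there is a fixed analytic solution for which, with probability tending to one, every iterate has $L^2$ error at least a positive constant.*

*Proof.* The parameters (2.3) satisfy Assumption 2.1, and (2.2) holds for the Laplacian. Theorem 3.2 shows that every $e\in((D+3/2)\sigma,2D\sigma)$ is sufficient. For $d=1$, it shows this for every $e\in((D-1)\sigma,2D\sigma)$.

If $e<(D+1)\sigma/3$, apply Theorem 3.1(i) to $v_*=\prod_i\sin(\pi x_i)$. If $d=1$ and $e<(D-1)\sigma$, apply Theorem 3.1(ii) to $v_*=x(1-x)/2$. In both cases all iterates have $L^2$ error at least $c$ on the event of that theorem. Thus $\mathbb E_{\rm SGD}\|v_{\mathcal A}-v_*\|_{L^2}^2\ge c^2/2$ with probability tending to one. □

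**Remark 3.1.** Since $D\ge4$, the two bounds differ by a factor of at most $3.3$. For fixed $d$, the exponent $c_*$ grows like $\log m$, so tuning the method for a smoother solution eventually makes it more expensive. For $d=1$, checking the ranges $m\le4$, $5\le m\le8$, $9\le m\le16$ and $m\ge17$ gives $c_*>12$. Whichever $m$ is used in (2.3), $\epsilon^{-12}$ sub-networks do not solve $-v''=1$.

**Remark 3.2.** The obstruction lies in the optimization. Theorem 3.2 of [7] approximates $v_*$ to accuracy $\epsilon$ in $C^2$ with at most $B^{1/2}$ sub-networks. If $q\ge B^{1/2}$ and $\varsigma\ge2\sigma$, and the constants in $B$ and $\rho$ are those of that theorem, this approximant belongs to $\mathcal K$. PSGD nevertheless stalls throughout the range of Theorem 3.1.

**Remark 3.3.** For frozen sub-networks, Theorems 3.1(iii) and 3.2 place the optimal exponent between $(D-1)\sigma$ and $(D+3/2)\sigma$ in every dimension. The argument of [7] remains valid when $\xi=0$, and no argument with this property can improve our upper bound by more than $5\sigma/2$. Also, $B^{D+3/2}$ is far smaller than $N$. The guarantee of [7] therefore does not require more parameters than samples.

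## 4 Conclusion

With the initialization, step size and sample size of [7], the optimal exponent for the number of sub-networks has order $(d+m)\log(d+m)/(m-2-2\iota)$. We found its exact value in dimension one. For $d\ge2$ the exact value remains open, as does the question of whether training the inner weights can bring it below $(D-1)\sigma$. The lower bounds do not cover smaller initialization scales, large steps or longer training times.

## A Some properties of the neural networks

We prove Lemma 2.1 by induction on $\ell$. All derivatives of $z^{[1]}$ are $\mathcal O(M)$. A derivative of $\tanh z_i^{[\ell]}$ of order $j\ge1$ is a sum of terms of the following form: a factor $\tanh^{(n)}(z_i^{[\ell]})$ with $n\ge1$, multiplied by derivatives of $z_i^{[\ell]}$ whose positive orders add up to $j$. A derivative of order $j'\ge1$ is $\mathcal O(M^{j'\ell})$, so the sum is $\mathcal O(M^{j\ell})$. The next affine map gives $\mathcal O(M^{1+j\ell})$, as required.

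For $n\ge1$ we have $|\tanh^{(n)}z|\le C_ne^{-2|z|}$. If all neurons of a hidden layer satisfy $|z_i^{[\ell]}(x)|>\Lambda$, the bounds on the $x$-derivatives of its output gain a factor $e^{-2\Lambda}$. Every term in an $x$-derivative of a later layer contains such a derivative. The same induction carries the factor to the output. □

## B Proof of Lemma 3.1

Consider an interior or boundary residual at one sample point, as a function of $\theta\in\mathcal K$. By Lemma 2.1, $\rho\le R$ and $q\le R^{2D}$, its value is $\mathcal O(R^{2D})$ and its gradient is $\mathcal O(R^{3D-1})$. Its Hessian is block diagonal over the sub-networks and has norm $\mathcal O(R^{4D-2})$. Hence, on $\mathcal K$,

$$\mathcal L_i\le CR^{4D},\qquad|\nabla\mathcal L_i|\le G:=R^{5D},\qquad\|\nabla^2\mathcal L_i\|\le R^{6D}.$$

Each step therefore has length at most $\gamma G\le R^{-20D}$.

We use the Moreau envelope, following Davis and Drusvyatskiy [3]. Let $\lambda=R^{-12D}$ and, for $\theta\in\mathcal K$, put

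$$\varphi(\theta)=\min_{\theta'\in\mathcal K}\Big\{\mathcal L(\theta')+\frac{|\theta'-\theta|^2}{2\lambda}\Big\}.$$

The objective is strongly convex. Let $\hat\theta$ be its minimizer and let $u(\theta)=(\theta-\hat\theta)/\lambda$. Optimality in the direction of $\theta$ gives $\langle\nabla\mathcal L(\hat\theta),u\rangle\ge|u|^2$. Since $\lambda R^{6D}\le1/2$ and $\lambda G^2=\eta$, it follows that

$$|u|\le G,\qquad\langle\nabla\mathcal L(\theta),u\rangle\ge\tfrac12|u|^2,\qquad\mathcal L-\eta\le\varphi\le\mathcal L.\tag{B.1}$$

Write $u_t=u(\theta^t)$, $g_t=\nabla\mathcal L_{i_t}(\theta^t)$ and $e_t=g_t-\nabla\mathcal L(\theta^t)$. Let $e_t^\delta$ be the $\delta$-component of $e_t$. We claim that, with probability at least $1-R^{-12D}$, for all $t\le T$,

$$\Big|\gamma\sum_{i<t}\langle e_i,u_i\rangle\Big|\le\eta,\qquad\Big|\gamma\sum_{i<t}\langle e_i^\delta,\delta^i-\bar\delta\rangle\Big|\le\eta,\qquad\Big|\gamma\sum_{i<t}e_i\Big|^2\le\eta.\tag{B.2}$$

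The first two sums are martingales with increments at most $2\gamma G^2$. By the maximal Azuma inequality, each bound fails with probability at most

$$2\exp\big(-\eta^2/(8\gamma G^4)\big)\le2\exp(-R^D/8).$$

By Doob's inequality, the third fails with probability at most $\gamma G^2/\eta\le R^{-13D}$. This proves the claim.

*Proof of (a).* Projection does not increase the distance to $\hat\theta^t$. Using this point in the definition of $\varphi(\theta^{t+1})$ gives

$$\varphi(\theta^{t+1})\le\varphi(\theta^t)-\gamma\langle g_t,u_t\rangle+\frac{\gamma^2G^2}{2\lambda}.$$

Sum this inequality, and use (B.1), (B.2) and $\gamma G^2/\lambda\le\eta$. We obtain

$$\mathcal L(\theta^t)+\frac\gamma2\sum_{s\le i<t}|u_i|^2\le\mathcal L(\theta^s)+4\eta.\tag{B.3}$$

*Proof of (b).* For $\xi=0$, this follows from (a). Let $\xi\ge1$ and $i<t$. Since $\gamma G$ and $\lambda G$ are less than $1/2$, the constraint on $\Omega$ is inactive both in step $i$ and at $\hat\theta^i$. Thus $\nabla_\Omega\mathcal L(\hat\theta^i)$ is the $\Omega$-component of $u_i$, and $|\nabla_\Omega\mathcal L(\theta^i)|\le2|u_i|$. By (B.2),

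$$|\Omega^t-\Omega^0|^2\le2\Big(2\gamma\sum_{i<t}|u_i|\Big)^2+2\eta\le8\gamma t\cdot\gamma\sum_{i<t}|u_i|^2+2\eta.$$

Now apply (B.3) with $s=0$, and use $\gamma t\le1$.

*Proof of (c).* Projection onto the $\ell_1$ ball gives

$$|\delta^{i+1}-\bar\delta|^2\le|\delta^i-\bar\delta|^2-2\gamma\langle\nabla_\delta\mathcal L(\theta^i)+e_i^\delta,\delta^i-\bar\delta\rangle+\gamma^2G^2.$$

Sum over $i<t$, and use the convexity of $\mathcal L$ in $\delta$, (B.2) and $\gamma G^2\le\eta$. □

## C Proof of Lemma 3.3

Volume need not be a definable function of the parameters, so we first replace it by a quantity that is.

**Step 1: A substitute for volume.** For $E\subset[0,1]$, let $\operatorname{th}(E)$ be the supremum of the lengths of the intervals contained in $E$, with $\operatorname{th}(\emptyset)=0$. For $E\subset[0,1]^j$ with slices $E_x\subset[0,1]^{j-1}$, define recursively

$$\operatorname{th}(E)=\sup_{s>0}\ s\cdot\operatorname{th}\big(\{x\in[0,1]:\operatorname{th}(E_x)>s\}\big).$$

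On a definable family, $\operatorname{th}$ is a definable function of the index. We claim that, on such a family,

$$\operatorname{th}(E)\le|E|\le C\big(\operatorname{th}(E)+h\big)\log^{j-1}(1/h).\tag{C.1}$$

The left inequality follows by induction from Fubini's theorem. For $j=1$, the right inequality follows from (F1). For $j>1$, (F1) gives $|\{x:\operatorname{th}(E_x)>s\}|\le C\operatorname{th}(E)/s$. Hence

$$\int_0^1\operatorname{th}(E_x)\,dx\le h+C\operatorname{th}(E)\log(1/h).$$

Integrating the induction hypothesis over the slices proves (C.1).

**Step 2: Neighborhoods of the exceptional parameters.** For $s>0$, let

$$Z_0=\{\omega\in[-2B,2B]^P:\operatorname{th}(A(\omega))>s\}.$$

Lemma 3.2 with $B'=2B$ and (C.1) give $|Z_0|\le(4B)^Ph/s$.

We use an elementary tube estimate of the kind studied in [19]. Let $\mathbf e_i$ be the coordinate vectors, and put $Z_i=Z_{i-1}+[-r,r]\mathbf e_i$ for $1\le i\le P$. These sets lie in $[-3B,3B]^P$ and form definable families. By (F1), each line parallel to $\mathbf e_i$ meets $Z_{i-1}$ in at most $C$ intervals or points. Thus $|Z_i|\le|Z_{i-1}|+CrB^{P-1}$.

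Let $X_k$ be the supremum of $\operatorname{th}(A(\omega))$ over $\|\omega-\omega_k^0\|_\infty\le r$. If $X_k>s$, then $\omega_k^0\in Z_P$. Therefore

$$\mathbb P(X_k>s)\le C(h/s+r/B).\tag{C.2}$$

**Step 3: Summation.** Put $s_0=qh\log^2B$. Since $X_k\le1$, integrating (C.2) gives

$$\mathbb E\min\{X_k,s_0\}\le Ch\log B+Cs_0r/B.$$

If $\sum_kX_k>s_0$, then $\sum_k\min\{X_k,s_0\}\ge s_0$. By Markov's inequality, this has probability at most $C(1/\log B+qr/B)$. On the complementary event, (C.1) gives the lemma. □

## D Proof of Proposition 3.1

**Step 1: Regular sub-networks.** Call the first neuron of each layer, including the output layer, its *carrier*. Put $\vartheta=\frac12\log B$, and write the pre-activation of the first carrier as $\vartheta+Bw\cdot x-b$.

For $2\le\ell\le D$, write the weight from the carrier of layer $\ell-1$ to that of layer $\ell$ as $-B\alpha_\ell$. Write the sum of the bias and all incoming weights of the carrier of layer $\ell$ as

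$$\vartheta+\beta_\ell\quad(2\le\ell\le D-2),\qquad\beta_{D-1}\quad(\ell=D-1),\qquad B\beta_D\quad(\ell=D).$$

Let $\chi=(\alpha_\ell,\beta_\ell)_{\ell=2}^D$. A sub-network is *regular* if the following hold.

1. Each non-carrier has bias at least $B/2$ and incoming weights of $\ell_1$ norm at most $B/4$. The weights from non-carriers into each carrier have $\ell_1$ norm at most $B/4$.
2. $\chi\in[\frac18,\frac14]^{2D-2}$, $\ \frac1{16\sqrt d}\le|w|\le\frac1{8\sqrt d}$, and $|b|\le B/2$.

Condition 1 has a positive probability independent of $B$. Given the coordinates it involves, $(\chi,w,b)$ is an invertible affine function of the remaining coordinates, with constant Jacobian. All values allowed by condition 2 correspond to coordinates inside $[-B,B]$. Exactly $D-2$ biases are confined to intervals of bounded length, and the other constraints scale with $B$. Consequently,

$$\mathbb P(\text{regular})\asymp B^{-(D-2)},$$

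and, given regularity, $(\chi,w,b)$ is uniform on the set in condition 2. Put $n=q\,\mathbb P(\text{regular})$.

**Step 2: Their profile.** Define

$$\Gamma(y)=B\big(1-\tanh(\vartheta+y)\big)=\frac2{B^{-1}+e^{2y}}.$$

If the outputs of all non-carriers are replaced by $1$, the sub-network becomes $BF(Bw\cdot x-b;\chi)$, where

$$y_1=y,\qquad y_\ell=\beta_\ell+\alpha_\ell\Gamma(y_{\ell-1})\quad(2\le\ell\le D-1),$$

$$F(y;\chi)=\beta_D+\alpha_D(1-\tanh y_{D-1}).$$

**Lemma D.1.** *The following hold uniformly for large $B$ and $\chi\in[\frac1{16},\frac12]^{2D-2}$. Each partial derivative of $F$ in $(y,\chi)$ of fixed order is bounded, and it is $\mathcal O(e^{-2|y|})$ if it includes a derivative in $y$. The jump $\Xi(\chi)=F(+\infty;\chi)-F(-\infty;\chi)$ satisfies $|\Xi(\chi)|\ge c$.*

*Proof.* For $j\ge1$ we have $|\Gamma^{(j)}|\le C_j|\Gamma'|$. Moreover,

$$|\Gamma'(y)|=e^{2y}\Gamma(y)^2\le2\Gamma(y)\le4e^{-2y}.$$

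In particular, $|\Gamma'(y)|\le4e^{-2|y|}(1+\Gamma(y))^2$.

Consider $V=\Gamma(y_2)=\Gamma(\beta_2+\alpha_2\Gamma(y))$. Each term in a derivative of $V$ has an outer factor $\Gamma^{(j)}(y_2)=\mathcal O(e^{-\Gamma(y)/8})$. Its other factors are derivatives of $y_2$. These are $\mathcal O(1+\Gamma(y))$, and they are $\mathcal O(|\Gamma'(y)|)$ if they include a derivative in $y$. The outer factor absorbs every power of $1+\Gamma(y)$. Thus $V$ satisfies the stated derivative bounds.

Because $D\ge4$, $F$ depends on $y$ only through $V\in[0,2]$. For $V$ in this range, $y_3,\dots,y_{D-1}$ lie in $[0,3/2]$. On that interval, the derivatives of $\Gamma$ and $\tanh$ are bounded, and their first derivatives are bounded away from zero. Hence $F$ is a function of $(V,\chi)$ with bounded derivatives and $|\partial_VF|\ge c$. Finally, $V(+\infty)=\Gamma(\beta_2)>1/2$ and $V(-\infty)\le2e^{-B/4}$. □

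Let $\omega$ be within distance $r_0$ of a regular $\omega^0$. Its vector $\chi$ lies in the range of Lemma D.1, and its non-carriers have pre-activations at least $B/5$ on $[0,1]^d$. Their outputs are therefore within $B^Ce^{-2B/5}$ of $1$ in $C^2$. Each later layer multiplies a $C^2$ error by at most a power of $B$. Hence

$$\|\Phi_\omega-BF(Bw\cdot x-b;\chi)\|_{C^2([0,1]^d)}\le e^{-B/4}.\tag{D.1}$$

The quantities $\chi$, $Bw$ and $b$ are affine in $\omega$ with bounded linear coefficients. By (D.1), Lemma D.1 and the mean value theorem, each $x$-derivative of $\Phi_\omega-\Phi_{\omega^0}$ of order at most two is bounded at $x$ by

$$C\big(B+B^3e^{-2|Bw^0\cdot x-b^0|}\big)|\omega-\omega^0|+2e^{-B/4}.\tag{D.2}$$

We also need an identity. For compactly supported $g\in W^{3,\infty}(\mathbb R)$ and $M\ge1$, integration by parts gives

$$\frac1\Xi\int g'(s)F(M(t-s))\,ds=\frac1\Xi\int g(t-y/M)F'(y)\,dy.\tag{D.3}$$

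Since $\int F'=\Xi$ and $\int|yF'|\le C$, this function of $t$ is within $C\|g\|_{W^{3,\infty}}/M$ of $g$ in $C^2$.

**Step 3: The case $q\ge B^{D+3/2}$.** Here $n\ge cB^{7/2}$. We sample a ridge representation, as in [1, 12]. Put $K=\epsilon^{-1/(2m-4)}$. Assumption 2.1 gives $B\ge K^{4(d+m)}$, so

$$K^{2d}\le\epsilon B^{1/2}K^{-4}.\tag{D.4}$$

Extend $v_*$ to a compactly supported function in $W^{m,\infty}(\mathbb R^d)$ [14, Chapter VI]. Multiply its Fourier transform by a fixed smooth even cutoff, rescaled to equal one on $|\zeta|\le K/2$ and to vanish on $|\zeta|\ge K$. The resulting function $u$ satisfies

$$\|u-v_*\|_{C^2(\bar{\mathcal D})}\le CK^{2-m}=C\sqrt\epsilon,\qquad|\hat u(\zeta)|\le C(1+|\zeta|)^{-3}.$$

Let $w$ be uniform on the annulus in condition 2. Fourier inversion in polar coordinates gives $u(x)=\mathbb E_w\,g_w(w\cdot x)$, where

$$g_w(t)=c_d\operatorname{Re}\int_0^K\hat u(\lambda w/|w|)\,e^{i\lambda t/|w|}\lambda^{d-1}\,d\lambda.$$

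Since $|w\cdot x|\le1/8$ on the cube, we may multiply $g_w$ by a fixed cutoff supported in $(-\frac12,\frac12)$ without changing this representation there. We have $\|g_w\|_{C^3}\le CK^d$. Set

$$\bar\delta_k=\frac{g_{w_k}'(b_k/B)}{nB\,\Xi(\chi_k)}$$

if $\omega_k^0$ is regular, and $\bar\delta_k=0$ otherwise.

Consider $Y(x)=\sum_k\bar\delta_kBF(Bw_k\cdot x-b_k;\chi_k)$. Given regularity, $b_k/B$ is uniform on $[-\frac12,\frac12]$. By (D.3) and (D.4),

$$\|\mathbb EY-u\|_{C^2([0,1]^d)}\le CK^d/B\le C\sqrt\epsilon.$$

Fix $x$ and an $x$-derivative of order at most two. The corresponding summands of $Y$ are independent and bounded by $CK^dB^2/n\le C\sqrt\epsilon K^{-4}$. The average of $e^{-4|Bw\cdot x-b|}$ over $b$ is $\mathcal O(1/B)$, so their variances add up to at most $CK^{2d}B^3/n\le C\epsilon K^{-4}$. By Bernstein's inequality, a deviation larger than $\sqrt\epsilon$ has probability at most $2e^{-cK^4}$.

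The third derivatives of $Y$ are bounded by $B^C$. A union bound over a grid of $B^C$ points therefore gives $\|Y-\mathbb EY\|_{C^2}\le2\sqrt\epsilon$ with probability at least $1-\exp(-B^c)$.

Except with probability $e^{-n/3}$, at most $2n$ sub-networks are regular. In that case,

$$\|\bar\delta\|_1\le CK^d/B\le1,\qquad|\bar\delta|^2\le\frac{CK^{2d}}{nB^2}\le CB^{-5}.$$

Now (D.1) gives (3.5) at $\Omega=\Omega^0$. By (D.2) and the Cauchy–Schwarz inequality, moving the weights adds at most $CB^3|\bar\delta|\,|\Omega-\Omega^0|+2e^{-B/4}$. This proves (3.5).

**Step 4: The case $d=1$.** Here $n\ge cB^{1+2a}$ for some fixed $a>0$. We replace sampling by local polynomial reproduction, a standard device in scattered data approximation [16].

Use the coordinates $\zeta=(\chi,w,p)\in\mathbb R^{2D}$, where $p=b/w$, and put $\Psi_\zeta(x)=F(w(Bx-p);\chi)$. Given regularity, $\zeta$ has density at least $c/B$ on the box

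$$[\tfrac18,\tfrac14]^{2D-2}\times[\tfrac1{16},\tfrac18]\times[-4B,4B].$$

On this box, each $\zeta$-derivative of $\Psi_\zeta$ of fixed order has $C^2$ norm $\mathcal O(B^2)$. Indeed, the factors $Bx-p$ produced by differentiation in $w$ are absorbed by the decay in Lemma D.1.

Let $g\in W^{3,\infty}(\mathbb R)$ extend $v_*$, with support in $[-1,2]$. Put $\chi_0=(\frac18,\dots,\frac18)$ and $w_0=\frac1{16}$. By (D.3) with $M=w_0B$, the function

$$u=\frac1{B\,\Xi(\chi_0)}\int g'(p/B)\,\Psi_{(\chi_0,w_0,p)}\,dp$$

satisfies $\|u-v_*\|_{C^2(\bar{\mathcal D})}\le C/B$.

Put $\varrho=B^{-a/(2D)}$, and fix an integer $J\ge6D/a$, so that $\varrho^J\le B^{-3}$. Cover $[-B,2B]$ by $\mathcal O(B/\varrho)$ consecutive intervals $I_j\subset[-B,3B]$ of length $\varrho$. Define the cubes

$$Q_j=\big((\chi_0,w_0)+[0,\varrho]^{2D-1}\big)\times I_j.$$

Choose nodes in the interior of the unit cube that are unisolvent for polynomials of degree less than $J$. By continuity, there are disjoint balls around them, inside the cube, with the following property. Any choice of one point from each ball is unisolvent, with Lagrange polynomials uniformly bounded on the cube.

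Rescale these balls to each $Q_j$. The expected number of regular sub-networks whose parameter $\zeta$ lies in a given ball is at least $cn\varrho^{2D}/B\ge cB^a$. With probability at least $1-B^Ce^{-cB^a}$, every ball contains one. Select one in each ball. Denote the selected parameters by $\zeta_{j,i}$ and their Lagrange polynomials by $l_{j,i}$. Taylor's theorem in $\zeta$ gives

$$\Big\|\Psi_\zeta-\sum_il_{j,i}(\zeta)\Psi_{\zeta_{j,i}}\Big\|_{C^2}\le CB^2\varrho^J\le C/B,\qquad\zeta\in Q_j.$$

Give the selected sub-networks the coefficients

$$\bar\delta_{j,i}=\frac1{B^2\,\Xi(\chi_0)}\int_{I_j}g'(p/B)\,l_{j,i}(\chi_0,w_0,p)\,dp=\mathcal O(\varrho B^{-2}),$$

and set all other coefficients to zero. Then $\|\bar\delta\|_1\le C/B$ and $|\bar\delta|^2\le CB^{-3}$. The sum $\sum_{j,i}\bar\delta_{j,i}B\Psi_{\zeta_{j,i}}$ is within $C/B$ of $u$ in $C^2$. Since $1/B\le\sqrt\epsilon$, (D.1) gives (3.5) at $\Omega=\Omega^0$.

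Finally, each unit interval contains $\mathcal O(1/\varrho)$ of the selected positions $p_{j,i}$. Hence, for every $x$,

$$\sum_{j,i}\bar\delta_{j,i}^2\big(B^2+B^6e^{-4w_{j,i}|Bx-p_{j,i}|}\big)\le CB^{-1}+C\varrho B^2\le CB^2.$$

The Cauchy–Schwarz inequality and (D.2) now give (3.5) for $|\Omega-\Omega^0|\le r_0$. □
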